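# Exact online simulation of two-parameter Poisson-Dirichlet random variables in uniformly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V_1>V_2>\cdots$ have the Poisson-Dirichlet distribution $PD(\alpha,\theta)$. Dassios and Zhang gave exact algorithms for $(V_1,\dots,V_n)$ when $0<\alpha<1$, $\theta\ge0$ and $n$ is fixed in advance. These make $\Gamma(\theta+1)\Gamma(1-\alpha)^{\theta/\alpha}$ proposals on average. We give an exact algorithm, for all $0\le\alpha<1$ and $\theta>-\alpha$, that outputs the components one after another. In the unit-cost real arithmetic model it produces the first $n$ components within $Cn+Z$ operations, simultaneously for all $n$. Here $C$ is an absolute constant and $Z$ has an exponential tail, uniformly in the parameters. The expected cost is thus of optimal order over the whole parameter range.

**Keywords:** two-parameter Poisson-Dirichlet distribution; exact simulation; online algorithm; uniform complexity.

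**MSC2020 subject classifications:** Primary 60G57, Secondary 65C10; 68W40.

## 1 Introduction

The two-parameter Poisson-Dirichlet distribution describes a random division of a unit mass into infinitely many parts, listed from the largest down. Its usual construction is by stick-breaking.

**Definition 1.1** (Definition 1 of [16]). *Let $0\le\alpha<1$ and $\theta>-\alpha$. Take independent variables $\tilde Y_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ and put $\tilde V_i=\tilde Y_i\prod_{j<i}(1-\tilde Y_j)$. The law of the decreasing rearrangement $V=(V_1,V_2,\dots)$ of $(\tilde V_i)$ is denoted by $PD(\alpha,\theta)$.*

The case $\alpha=0$ goes back to Kingman [12], and the general theory is developed in [15] and [16]. The distribution occurs in population genetics, combinatorics and excursion theory. In Bayesian statistics it is the law of the ranked weights of the Pitman-Yor process.

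Approximations based on truncation are studied in [2] and [3]. Stick-breaking can also be stopped in a way that makes it exact.

**Algorithm 1.2** (Stopped stick-breaking). Generate $\tilde V_1,\dots,\tilde V_k$ until $k\ge n$ and the remainder $1-\sum_{i\le k}\tilde V_i$ is smaller than the $n$-th largest value generated. Return the $n$ largest values.

This is slow. For fixed $\alpha>0$ the remainder is of order $k^{-(1-\alpha)/\alpha}$ and $V_n$ is of order $n^{-1/\alpha}$, see [3] and [16]. The number of sticks is therefore of order $n^{1/(1-\alpha)}$.

Dassios and Zhang [5] sample $(V_1,\dots,V_n)$ exactly for $0<\alpha<1$ and $\theta\ge0$ by means of a truncated stable subordinator. They have a second algorithm for the case where $\theta/\alpha$ is a positive integer. Both are rejection algorithms, and their proofs show that the mean number of proposals is

$$\Gamma(\theta+1)\Gamma(1-\alpha)^{\theta/\alpha}.$$

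This grows faster than exponentially in $\theta$, and it diverges as $\alpha\to1$ for each $\theta>0$. At $(\alpha,\theta)=(1/2,10)$ it is about $3.4\times10^{11}$.

Later work treats the largest jumps and the remaining mass of gamma and generalised gamma processes [6], which covers $\alpha=0$, and of other completely random measures [19]. The Pitman-Yor case is taken up again in [18], where an MCMC algorithm is supplied for the parameters at which exact simulation is slow. These exact methods take $n$ as an input. To our knowledge, none of them has a cost bound that is uniform in the parameters.

We measure cost in the usual model of random variate generation [7]. Real numbers are stored exactly. One unit is charged for an arithmetic operation, a comparison, an integer part, an evaluation of $\exp$ or $\log$, a memory access, or a uniform random number. Our result is the following.

**Theorem 1.3.** *There are absolute constants $C,s>0$ with the following property. For all $0\le\alpha<1$ and $\theta>-\alpha$, Algorithm 3.5 outputs, in order, an infinite sequence $V_1>V_2>\cdots$ with law $PD(\alpha,\theta)$. If $T_n$ is the cost incurred until $V_n$ is output, then*

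$$\mathbb P\big(T_n>Cn+t\ \text{ for some } n\ge1\big)\le 2e^{-st},\qquad t\ge0.$$

*In particular, $\mathbb E\,T_n\le(C+2/s)\,n$ for all $n$, $\alpha$ and $\theta$.*

Writing $n$ numbers takes $n$ operations, so the order cannot be improved. The algorithm uses no special functions and no numerical integration. The constants from our proof are large and have not been optimised, and we do not address finite precision.

The algorithm keeps most of the mass in unexamined pieces, each conditioned to have no component above a known level. A piece that is likely to contain a large component is split in two. A piece that is unlikely to contain one is tested by planting a candidate and checking recursively whether the candidate is the largest.

Several ingredients are borrowed. The splitting identity follows quickly from [16], and for $\alpha=\theta=1/2$ it parallels Aldous's decomposition of the continuum random tree [1]. The test applies the union sampling idea of Karp and Luby [11] to the formula for the law of $V_1$ in Proposition 19 of [16]. Its recursive form recalls von Neumann's exponential generator [14]. Refining a tree of upper bounds on demand is also the principle of A* sampling [13], and we use linear-time heap selection [8], [10]. Our contribution is the resulting sampler and its uniform analysis.

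Section 2 contains the decompositions and the estimates that go with them. Section 3 gives the algorithms and proves that they are exact. Section 4 bounds their cost. Two elementary subroutines are constructed in the appendices.

## 2 Decompositions of $PD(\alpha,\theta)$

We fix $\alpha\in[0,1)$ and identify a decreasing sequence with the set of its terms. We call $\theta$ *regular* if $\theta\ge\alpha$ and $\theta>0$. If $\theta$ is regular, so are $\theta+\alpha$ and $(\theta+\alpha)/2$. Put $\beta=\theta+\alpha$, $\Lambda_\theta=1/B(1-\alpha,\beta)$, and

$$q_\theta(v)=\Lambda_\theta\,v^{-\alpha-1}(1-v)^{\beta-1}\quad(0<v<1),\qquad m_\theta(c)=\int_c^1q_\theta(v)\,dv,$$

with $m_\theta(c)=0$ for $c\ge1$. Let $N(c)=\#\{i:V_i>c\}$.

**Lemma 2.1** (Known results).

*(i) The variable $\tilde V_1$ is a size-biased pick from $V$. The other components, divided by $1-\tilde V_1$, have law $PD(\alpha,\theta+\alpha)$ and are independent of $\tilde V_1$.*

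*(ii) Let $\theta>0$. Put $\xi=\theta$ if $\alpha=0$. Otherwise let $\xi$ be $\alpha/\Gamma(1-\alpha)$ times a $\mathrm{Gamma}(\theta/\alpha,1)$ variable. Given $\xi$, let $J_1>J_2>\cdots$ be a Poisson process on $(0,\infty)$ with intensity $\xi x^{-\alpha-1}e^{-x}dx$. Then $\tau=\sum_iJ_i$ is $\mathrm{Gamma}(\theta,1)$, and $(J_i/\tau)$ has law $PD(\alpha,\theta)$ and is independent of $\tau$.*

*Proof.* For (i), see [15], Proposition 2 of [16] and Definition 1.1. For (ii), see Propositions 5 and 21 of [16]. □

The density of $\tilde V_1$ is $vq_\theta(v)$. Hence part (i) gives, for measurable $F\ge0$ and $V'\sim PD(\alpha,\theta+\alpha)$,

$$\mathbb E\sum_iF\big(V_i,V\setminus\{V_i\}\big)=\int_0^1q_\theta(v)\,\mathbb E\,F\big(v,(1-v)V'\big)\,dv.\tag{2.1}$$

In particular, $\mathbb E N(c)=m_\theta(c)$. Applying (2.1) twice shows that ordered pairs of components have intensity

$$q^{(2)}_\theta(u,v)=\Lambda_\theta\Lambda_{\theta+\alpha}(uv)^{-\alpha-1}(1-u-v)^{\beta+\alpha-1},\qquad u+v<1,\tag{2.2}$$

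which is a case of Theorem 2.1 of [9]. It follows that the components are almost surely distinct.

**Theorem 2.2** (Splitting). *Let $\theta$ be regular and $\theta'=(\theta+\alpha)/2$. Let $D=(D_0,D_1,D_2)\sim\mathrm{Dirichlet}(1-\alpha,\theta',\theta')$ and $V^{(1)},V^{(2)}\sim PD(\alpha,\theta')$ be independent, and put $W=D_1V^{(1)}\cup D_2V^{(2)}$. Then*

$$V=\{D_0\}\cup W\tag{2.3}$$

*has law $PD(\alpha,\theta)$. Given $D_0$ and the set $W$, the two largest points of $W$ come from different sets $D_iV^{(i)}$ with probability at least $1/3$.*

*Proof.* Take two independent copies of the construction in Lemma 2.1(ii) with parameter $\theta'$. Denote their mixing variables by $\xi_i$, their sums by $\tau_i$ and their normalised points by $V^{(i)}$. Their union is the same construction with parameter $2\theta'=\theta+\alpha$.

Take an independent $D_0\sim\mathrm{Beta}(1-\alpha,\theta+\alpha)$ and set $D_i=(1-D_0)\tau_i/(\tau_1+\tau_2)$. Then $(D,V^{(1)},V^{(2)})$ has the stated joint law. Also $W/(1-D_0)$ is $PD(\alpha,\theta+\alpha)$ and independent of $D_0$. Lemma 2.1(i) gives the first claim.

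Given $\xi_1,\xi_2$ and the union, the points belong to the first copy independently, each with probability $b=\xi_1/(\xi_1+\xi_2)$. If $\alpha=0$, then $b=1/2$. Otherwise $b\sim\mathrm{Beta}(\theta'/\alpha,\theta'/\alpha)$ is independent of $\xi_1+\xi_2$, and hence of the union. In both cases the required probability is $2\,\mathbb E\,b(1-b)=\theta'/(2\theta'+\alpha)\ge1/3$. □

We write $(N)_k=N(N-1)\cdots(N-k+1)$.

**Lemma 2.3.** *For regular $\theta$, $c>0$ and integers $j,k\ge0$,*

$$m_{\theta+j\alpha}(c)\le(j+1)\,m_\theta(c),\qquad \mathbb E\,(N(c))_k\le k!\,m_\theta(c)^k.$$

*Proof.* We have $bB(1-\alpha,b)=\mathbb E X^{-\alpha}$ for $X\sim\mathrm{Beta}(1,b)$, and this is nondecreasing in $b$. Hence $\Lambda_{\theta+j\alpha}/\Lambda_\theta\le(\beta+j\alpha)/\beta\le j+1$, and so $q_{\theta+j\alpha}\le(j+1)q_\theta$.

The set $(1-v)V'$ has no more points above $c$ than $V'$ has. By (2.1), $\mathbb E(N(c))_k$ is therefore at most $m_\theta(c)$ times the mean of $(N(c))_{k-1}$ under $PD(\alpha,\theta+\alpha)$. Iteration gives the bound $\prod_{j<k}m_{\theta+j\alpha}(c)\le k!\,m_\theta(c)^k$. □

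The next result is the source of the uniformity in Theorem 1.3. When $m_\theta(c)$ is not small, a split has a fixed chance of exposing a large component or of separating two of them.

**Theorem 2.4.** *In (2.3), let $N_i$ be the number of points of $D_iV^{(i)}$ above $c$, and let*

$$E=\{D_0>c\}\cup\{N_1\ge1,\ N_2\ge1\}.$$

*For each $\delta>0$ there is $p>0$, depending only on $\delta$, such that $\mathbb P(E)\ge p$ whenever $\theta$ is regular and $m_\theta(c)\ge\delta$.*

*Proof.* Write $N=N(c)$ and $m=m_\theta(c)$. By Theorem 2.2,

$$\mathbb P(E)\ge\mathbb P(D_0>c)+\tfrac13\mathbb P(D_0\le c,\,N\ge2)\ge\max\big\{\mathbb P(D_0>c),\ \tfrac13\mathbb P(N\ge2)\big\}.$$

Let $h=1/(4\sqrt{\theta+1})$. We distinguish two cases.

Suppose first that $m_\theta(\max\{c,h\})\ge m/2$. Since $D_0$ has density $vq_\theta(v)$, we get $\mathbb P(D_0>c)\ge h\delta/2$. Moreover,

$$\frac\delta2\le m_\theta(h)\le\frac{\mathbb E D_0^3}{h^4}\le\frac{6}{h^4(\theta+1)^3}=6\cdot16^3\,h^2.$$

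Thus $h$, and with it $\mathbb P(D_0>c)$, is bounded below in terms of $\delta$.

Otherwise $c<h$ and $\int_c^hq_\theta\ge m/2$. Let $u,v\le h\le1/4$ and $r=1-uv/((1-u)(1-v))$. We use (2.2), the bounds $\Lambda_{\theta+\alpha}\ge\Lambda_\theta$ and $\beta-1\le\theta+1$, and Bernoulli's inequality:

$$\frac{q_\theta^{(2)}(u,v)}{q_\theta(u)q_\theta(v)}\ge(1-u-v)^\alpha r^{\beta-1}\ge\frac12r^{\theta+1}\ge\frac12\Big(1-\frac{16}9(\theta+1)h^2\Big)=\frac49.$$

Integrating over $(c,h)^2$ gives $\mathbb E(N)_2\ge m^2/9$. By Lemma 2.3,

$$\mathbb E\big[(N)_2^2\big]=\mathbb E\big[(N)_4+4(N)_3+2(N)_2\big]\le24m^4+24m^3+4m^2.$$

The Cauchy-Schwarz inequality now yields $\mathbb P(N\ge2)\ge\big[81(24+24\delta^{-1}+4\delta^{-2})\big]^{-1}$. □

## 3 Exact simulation algorithms

The algorithms never evaluate $m_\theta$. They use the following substitutes. Constants in $O(\cdot)$ are absolute throughout.

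**Lemma 3.1.** *Let $\theta$ be regular.*

*(i) For $c>0$ one can compute, at cost $O(1)$, a number $M_\theta(c)$ with $m_\theta(c)\le M_\theta(c)\le54\,m_\theta(c)$. If $M_\theta(c)\le1$, a routine $\mathrm{Plant}(\theta,c)$ returns a point of $(c,1)$ with sub-probability density $q_\theta$, and otherwise returns $\varnothing$. It uses at most one Beta variable and $O(1)$ other operations.*

*(ii) One can compute, at cost $O(1)$, a level $c_\theta\in(0,1)$ with $1/6\le m_\theta(c_\theta)\le40$.*

*Proof.* See Appendices A and B. □

A *piece* is a triple $(w,\theta,x)$ with $w,x>0$, $\theta$ regular and $m_\theta(x/w)\le1/10$. We call $w$ its mass and $x$ its *cap*. Its law is that of $wV$, with $V\sim PD(\alpha,\theta)$, conditioned on $wV_1\le x$. This event has probability at least $9/10$.

A *description* is a finite list of pieces and of positive numbers, called *atoms*. Its total mass is the sum of its atoms and of the masses of its pieces. Its *completion* is the union of its atoms with independent samples from its pieces. A random description *represents* a law if its completion has that law.

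Descriptions are stored as linked lists together with their largest atom. Joining two of them, or testing whether some atom exceeds a given number, then costs $O(1)$.

Our first algorithm finds all components above a given level.

**Algorithm 3.2** ($\mathrm{Reveal}(w,\theta,x)$). Let $\theta$ be regular and $m_\theta(x/w)\le40$. The following steps return a description that represents the law of $wV$, where $V\sim PD(\alpha,\theta)$. It has total mass $w$ and at least one piece, and all its caps equal $x$. The bound 40 is required of the initial call only.

---

1. Set $c=x/w$.
2. If $M_\theta(c)>1/10$, *split*. Set $\theta'=(\theta+\alpha)/2$ and generate $D\sim\mathrm{Dirichlet}(1-\alpha,\theta',\theta')$. Return the atom $wD_0$ joined with $\mathrm{Reveal}(wD_1,\theta',x)$ and $\mathrm{Reveal}(wD_2,\theta',x)$.
3. Otherwise set $v=\mathrm{Plant}(\theta,c)$.

   (a) If $v=\varnothing$, return the piece $(w,\theta,x)$.

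   (b) If not, set $\mathcal D=\mathrm{Reveal}(w(1-v),\theta+\alpha,x)$. If no atom of $\mathcal D$ exceeds $wv$, return the atom $wv$ joined with $\mathcal D$. Otherwise discard $\mathcal D$ and return the piece $(w,\theta,x)$.

*Proof.* Lemma 4.3 below, whose proof does not use exactness, shows that the recursion terminates almost surely. The claims about masses, pieces and caps then follow by induction over the calls.

Let $\mathrm{Reveal}_k$ be the idealised procedure in which each call at recursion depth $k$ returns a complete exact sample, as an infinite list of atoms. It can be coupled to agree with $\mathrm{Reveal}$ with probability tending to one as $k\to\infty$. It therefore suffices to show, by induction on $k$, that $\mathrm{Reveal}_k$ is exact for all $w,x>0$ and all regular $\theta$. The case $k=0$ is trivial. For Step 2, the induction step is Theorem 2.2.

In Step 3(b), all caps of $\mathcal D$ equal $x<wv$. Hence the test is passed exactly when the completion of $\mathcal D$ has no point above $wv$. By induction, that completion is distributed as $w(1-v)V'$ with $V'\sim PD(\alpha,\theta+\alpha)$. For measurable $F\ge0$, the runs that pass the test therefore contribute

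$$\int_c^1q_\theta(v)\,\mathbb E\Big[F\big(\{wv\}\cup w(1-v)V'\big);\ (1-v)V_1'\le v\Big]dv=\mathbb E\big[F(wV);\,V_1>c\big]$$

to the mean of $F$ of the completed output. The equality is (2.1), since only the largest component dominates all the others.

Taking $F=1$ shows that the remaining runs have probability $\mathbb P(V_1\le c)$. They return the piece $(w,\theta,x)$, so they contribute $\mathbb E[F(wV);V_1\le c]$. The two contributions add up to $\mathbb E F(wV)$. □

The *key* of a piece $u=(w,\theta,x)$ is $\kappa(u)=wc_\theta$. It is strictly smaller than the cap, because $m_\theta(c_\theta)\ge1/6>1/10$.

**Algorithm 3.3** ($\mathrm{Expand}(u)$). For a piece $u=(w,\theta,x)$, the following steps return a description that represents the law of $u$. Its total mass is $w$, its atoms are at most $x$, and its caps equal $\kappa(u)$. With probability at least $1/40$ it has an atom above $\kappa(u)$.

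---

1. Set $\mathcal D=\mathrm{Reveal}(w,\theta,\kappa(u))$.
2. If some atom of $\mathcal D$ exceeds $x$, go back to Step 1. Otherwise return $\mathcal D$.

*Proof.* Since $\kappa(u)<x$, a proposal is accepted exactly when its completion has no point above $x$. This gives the conditional law, with acceptance probability at least $9/10$.

With $m=m_\theta(c_\theta)$, Lemma 2.3 and the Cauchy-Schwarz inequality give $\mathbb P(V_1>c_\theta)\ge m^2/(m+2m^2)\ge1/8$. Hence $\mathbb P(V_1>c_\theta\mid V_1\le x/w)\ge1/8-1/10=1/40$. □

For regular $\theta$, define a random tree $\mathcal T$ whose root is the piece $(1,\theta,1)$. Each node is expanded with its own independent random numbers. The resulting atoms are stored at the node, and the resulting pieces are its children. The tree is infinite and locally finite. A child's cap is its parent's key, so keys decrease strictly along every branch.

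Let $u_1$ be the root. Let $u_{j+1}$ be a node of largest key among the children of $u_1,\dots,u_j$ not yet chosen, with ties broken by a fixed rule. The keys $\kappa_j=\kappa(u_j)$ are nonincreasing.

**Lemma 3.4.** *Almost surely $\kappa_L\to0$, and $\kappa_L$ is the $L$-th largest key in $\mathcal T$. The set of all atoms of $\mathcal T$ has law $PD(\alpha,\theta)$. There is a variable $Z_1\ge0$ with $\mathbb P(Z_1>t)\le e^{-t}$ such that*

$$\#\{\text{atoms of }\mathcal T\text{ above }\kappa_L\}\ge L/80-Z_1\qquad\text{for all }L\ge1.\tag{3.1}$$

*Proof.* Let $A_L$ count the indices $j\le L$ for which $u_j$ stores an atom above $\kappa_j$. Given the earlier expansions, each of these events has probability at least $1/40$. Since $1-(1-e^{-1})/40\le e^{-1/80}$, the process $\exp(L/80-A_L)$ is a supermartingale. The maximal inequality gives (3.1) with $Z_1=\sup_{L\ge0}(L/80-A_L)$.

Expansion conserves mass, so $A_L\kappa_L\le1$ and $\kappa_L\to0$. All keys are positive, so by induction on depth every node occurs in $(u_j)$. This proves the first claim.

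Let $\mathcal D_L$ be the description obtained by expanding $u_1,\dots,u_L$. Each step replaces a piece by a fresh description of its law, so $\mathcal D_L$ represents $PD(\alpha,\theta)$. Fix $x>0$. Only finitely many nodes have key above $x$, and hence only finitely many have cap above $x$. With probability tending to one, all caps in $\mathcal D_L$ are therefore at most $x$. On that event, the points above $x$ in the completion of $\mathcal D_L$ are exactly the atoms of $\mathcal T$ above $x$. So the atoms have the correct law on $(x,\infty)$ for every $x>0$. □

It remains to list the atoms in decreasing order. A priority queue would lose a logarithmic factor, so we separate selection from sorting.

For selection we use the following result of Frederickson [8], in the form given by Theorems 3.3 and 3.4 of [10]. *Suppose that each node of a possibly infinite tree has at most three children, none with a larger key than its own. Then the $L$-th largest key can be found deterministically in $O(L)$ operations, starting at the root and accessing only children of nodes already seen.*

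We reduce the degrees of $\mathcal T$ as in Section 3.2 of [10]. When a node is expanded, we arrange its children in a binary heap by key, in linear time, and link the node to the top of that heap. Each node then has at most three successors: its best child and two of its siblings. We count this work as part of the expansion.

For sorting we use buckets defined by the function

$$H(x)=e^{-x}\int_x^{x+1}y^{-\alpha-1}dy,\qquad x>0,$$

which is strictly decreasing and can be evaluated at cost $O(1)$.

**Algorithm 3.5** (Online algorithm). For $0\le\alpha<1$ and $\theta>-\alpha$, the following steps output a $PD(\alpha,\theta)$ sequence in decreasing order. A node is expanded when first needed, and the result is kept.

---

1. If $\theta$ is not regular, generate $\tilde V_1,\tilde V_2$ as in Definition 1.1. Run the steps below with the regular parameter $\theta+2\alpha$ in place of $\theta$. Multiply their outputs by $1-\tilde V_1-\tilde V_2$, and merge $\tilde V_1,\tilde V_2$ into the resulting stream.
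2. Create the root $(1,\theta,1)$ and generate an independent $G\sim\mathrm{Gamma}(\theta,1)$.
3. Repeat the following *stage* indefinitely.

   (a) Let $L$ be the number of operations performed so far. Find $\kappa_L$ by heap selection.

   (b) Search $\mathcal T$ from the root, entering the children of $u$ only if $\kappa(u)>\kappa_L$. Expand each visited node if this has not been done, and collect its atoms above $\kappa_L$. Let $k$ be the number collected. If $k=0$, end the stage.

   (c) Let $y$ be the smallest collected atom. Place each other collected atom $v$ in bucket number $\lceil kH(Gv)/H(Gy)\rceil$. Sort each bucket in decreasing order by merge sort, concatenate buckets $1,\dots,k$, and append $y$.

   (d) Output the terms of this list that have not been output before.

*Proof.* Step 1 is justified by two applications of Lemma 2.1(i). Step 3(b) visits every node whose cap exceeds $\kappa_L$, so it collects all atoms of $\mathcal T$ above $\kappa_L$. Step 3(c) sorts them correctly because $H$ is decreasing. Each stage is finite and increases $L$, so Lemma 3.4 completes the proof. □

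Maintaining the operation counter multiplies the cost by at most a constant, and we do not count this bookkeeping in $L$.

## 4 Complexity

We call a nonnegative random variable $X$ *tame* if $\mathbb E e^{sX}\le2$ for an absolute constant $s>0$, that is, one that works for all parameters and inputs under consideration. By Jensen's inequality, any absolute bound may replace 2. Constant multiples of tame variables are tame. By the Cauchy-Schwarz inequality, so is the sum of two tame variables, whatever their dependence. The letter $C$ denotes absolute constants that may change from line to line.

The cost of a Gamma variable is tame, uniformly in its shape $a$. For $a\ge1$, Cheng's rejection algorithm [4] has bounded cost per trial and acceptance probability bounded away from zero, see Section IX.3 of [7]. For $a<1$, multiply a $\mathrm{Gamma}(a+1,1)$ variable by $U^{1/a}$ with $U$ uniform. The Beta and Dirichlet variables above, and $\mathrm{Plant}$, therefore have tame costs.

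**Lemma 4.1.** *Let $X_i\ge0$ be adapted to $(\mathcal F_i)$, with $\mathbb E[e^{sX_i}\mid\mathcal F_{i-1}]\le2$ for an absolute $s>0$. Then there is a tame $Z$ such that $X_1+\dots+X_k\le k/s+Z$ for all $k$.*

*Proof.* The process $\exp(s\sum_{i\le k}X_i-k)$ is a supermartingale. Hence $Z=\sup_{k\ge0}(\sum_{i\le k}X_i-k/s)$ satisfies $\mathbb P(Z>t)\le e^{-st}$. □

### 4.1 Cost of an expansion

A *round* consists of a call of $\mathrm{Reveal}$ together with all calls reached from it through Step 2 alone. Each execution of Step 3(b) starts a new round.

**Lemma 4.2.** *Consider a round that starts with regular $\theta$ and $m_\theta(c)\le40$. Its number $K$ of splits is tame. The number $R$ of new rounds that it starts directly satisfies $\mathbb E R\le m_\theta(c)$.*

*Proof.* Put $z=201/200$ and $Y=(2N(c)-1)^+$, and let $g(\theta,c)=\mathbb E z^Y\ge1$. This is finite for every $c>0$, because $N(c)\le1/c$. If $m_\theta(c)\le40$, then $z^2-1\le1/80$ and Lemma 2.3 give

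$$g(\theta,c)\le\mathbb E z^{2N(c)}=\sum_{k\ge0}\frac{(z^2-1)^k}{k!}\,\mathbb E(N(c))_k\le2.\tag{4.1}$$

We show that a split contracts $\sqrt g$. Take any regular $\theta$ and any $c$ at which a split occurs. Then $m_\theta(c)\ge1/540$ by Lemma 3.1. In the notation of Theorem 2.4, we thus have $\mathbb P(E)\ge p$ for an absolute $p>0$.

Let $Y_i=(2N_i-1)^+$. Since $N(c)=\mathbb 1_{\{D_0>c\}}+N_1+N_2$, checking the cases gives

$$Y\ge Y_1+Y_2+\mathbb 1_E.$$

Put $g_i=\mathbb E[z^{Y_i}\mid D]=g(\theta',c/D_i)$ and $\pi=\mathbb P(E\mid D)$. We claim that

$$\mathbb E[z^Y\mid D]\ge g_1g_2\big(1+(z-1)\pi\big).\tag{4.2}$$

Given $D$, the counts $N_1$ and $N_2$ are independent. If $D_0>c$, then $\pi=1$ and (4.2) is immediate. If $D_0\le c$, its left side is at least

$$g_1g_2+(z-1)\prod_{i=1}^2\mathbb E[z^{Y_i};N_i\ge1\mid D].$$

Each factor of the product equals $g_i-\mathbb P(N_i=0\mid D)$, which is at least $g_i\,\mathbb P(N_i\ge1\mid D)$. This proves (4.2).

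By convexity, $(1+(z-1)\pi)^{-1}\le1-\pi/201$. The Cauchy-Schwarz inequality and (4.2) now give

$$\mathbb E\sqrt{g_1g_2}\le\sqrt{g(\theta,c)}\,\sqrt{1-p/201}=e^{-\lambda}\sqrt{g(\theta,c)},\tag{4.3}$$

where $\lambda>0$ is absolute.

Let $K_d$ count the splits at depth less than $d$. We show by induction on $d$ that $\mathbb E e^{\lambda K_d}\le\sqrt{g(\theta,c)}$ for all regular $\theta$ and all $c>0$. This is clear if $d=0$ or if the first call does not split. Otherwise the two subtrees are independent given $D$, so

$$\mathbb E e^{\lambda K_{d}}\le e^\lambda\,\mathbb E\sqrt{g_1g_2}\le\sqrt{g(\theta,c)}$$

by the induction hypothesis and (4.3). Letting $d\to\infty$ and using (4.1) shows that $K$ is tame.

Finally, (2.3) gives $\mathbb E[m_{\theta'}(c/D_1)+m_{\theta'}(c/D_2)]\le m_\theta(c)$. By induction on depth and monotone convergence, the values of $m$ at the calls that do not split have expected sum at most $m_\theta(c)$. Each such call starts a new round with probability equal to its value of $m$. Hence $\mathbb E R\le m_\theta(c)$. □

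**Lemma 4.3.** *The cost of $\mathrm{Reveal}(w,\theta,x)$ is tame over all inputs with regular $\theta$ and $m_\theta(x/w)\le40$. The cost of $\mathrm{Expand}(u)$ is tame over all pieces $u$.*

*Proof.* Let $S$ be the cost of one round, excluding the rounds that it starts. The round consists of $2K+1$ calls, each of which has a tame cost given the previous ones. Lemmas 4.1 and 4.2 show that $S$ is tame. Clearly $R\le S$.

Given the random variables of a round, the calls that it starts in Step 3(b) are independent. Suppose one of them is started from a call with parameters $(\theta,c)$. Then $m_\theta(c)\le1/10$, so by Lemma 2.3 its own value of $m$ is

$$m_{\theta+\alpha}\big(c/(1-v)\big)\le2m_\theta(c)\le1/5.$$

For a round with $m\le1/5$ and for $0<a,\varepsilon\le1$, the inequality $e^y\le1+y+y^2e^y/2$, valid for $y\ge0$, gives

$$\mathbb E e^{\varepsilon aS+aR}\le1+a\big(\varepsilon\,\mathbb ES+\tfrac15\big)+2a^2\,\mathbb E\big[S^2e^{2aS}\big].$$

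Choose absolute $\varepsilon$ and $a$ so small that $\varepsilon\,\mathbb ES\le2/5$, $2a\,\mathbb E[S^2e^{2aS}]\le2/5$ and $\mathbb E e^{2aS}\le2$ for all rounds with $m\le40$. The right side is then at most $1+a\le e^a$.

Let $S_k$ be the total cost of the first $k$ generations of rounds, with $S_0=0$. If $\mathbb E e^{\varepsilon aS_k}\le e^a$ for all inputs with $m\le1/5$, then conditioning on the first round gives

$$\mathbb E e^{\varepsilon aS_{k+1}}\le\mathbb E e^{\varepsilon aS+aR}.$$

By induction, the bound $e^a$ holds for every $k$ when $m\le1/5$. For an input with $m\le40$, the last display is at most $\mathbb E e^{2aS}\le2$. Letting $k\to\infty$ proves the first claim, and in particular termination.

Let $X$ be the cost of one proposal in $\mathrm{Expand}$, and choose an absolute $s$ with $\mathbb E e^{2sX}\le2$. Then $\mathbb E[e^{sX};\text{rejection}]\le\sqrt{2/10}<1/2$. Summing over the number of rejections bounds the exponential moment of the total cost by 4. Building the heap of children multiplies the cost by at most a constant. □

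### 4.2 Cost of sorting

**Lemma 4.4.** *There is a tame $Z_2$ such that, for all $k\ge1$, Step 3(c) applied to the $k$ largest atoms of $\mathcal T$ costs at most $C(k+Z_2)$.*

*Proof.* Let $V_1>V_2>\cdots$ be the atoms. Since $G$ is independent of $\mathcal T$, the points $J_i=GV_i$ have the law described in Lemma 2.1(ii). Put

$$\Phi(x)=\int_x^\infty y^{-\alpha-1}e^{-y}dy.$$

By the Poisson property, given $J_k$, the points $J_1,\dots,J_{k-1}$ are distributed as the ranked values of $k-1$ independent variables with density $x^{-\alpha-1}e^{-x}/\Phi(J_k)$ on $(J_k,\infty)$. This density does not involve $\xi$.

We have $H(x)\le e\,\Phi(x)$ and

$$-H'(x)=H(x)-e^{-x}(x+1)^{-\alpha-1}+e^{-x}x^{-\alpha-1}\ge e^{-x}x^{-\alpha-1}.$$

The image of the above density under $x\mapsto H(x)/H(J_k)$ is therefore a density on $(0,1)$ bounded by $e$. So each bucket $b$ has conditional probability $p_b\le e/k$. For the bucket sizes $n_{k,b}$, the multinomial formula gives

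$$\mathbb E\Big[\prod_{b=1}^k n_{k,b}!\ \Big|\ J_k\Big]=(k-1)!\sum_{i_1+\dots+i_k=k-1}\ \prod_{b=1}^kp_b^{i_b}\le(k-1)!\binom{2k-2}{k-1}\Big(\frac ek\Big)^{k-1}\le(4e)^k.$$

Hence $Z_2=\sup_k\big(\sum_b\log n_{k,b}!-3k\big)^+$ satisfies $\mathbb E e^{Z_2}\le1+\sum_{k\ge1}(4e^{-2})^k$, and it is tame. Merge sort on $n$ items costs $O(1+n+\log n!)$, which gives the result. □

### 4.3 Total cost

*Proof of Theorem 1.3.* Exactness was proved with Algorithm 3.5. Step 1 adds a tame initial cost and $O(1)$ per output. Its $n$-th output needs at most $n$ terms of the inner stream. We may therefore assume that $\theta$ is regular and that the first stage starts at a tame time $t_0$.

We apply Lemmas 4.1 and 4.3 to two orders of exploring $\mathcal T$. In both, the next node is chosen before its own random numbers are inspected.

In the order $u_1,u_2,\dots$, the number of children of a node is at most the cost of its expansion. So there is a tame $Z_3$ such that

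$$\#\{\text{children of }u_1,\dots,u_L\}\le CL+Z_3\qquad\text{for all }L.\tag{4.4}$$

In the order in which the algorithm performs the expansions, there is a tame $Z_4$ such that

$$\text{the first }j\text{ expansions cost at most }Cj+Z_4\qquad\text{for all }j.\tag{4.5}$$

The variable $Z=t_0+Z_1+Z_2+Z_3+Z_4$ is tame.

Consider a stage that starts at time $L$. At most $L$ nodes were expanded before it, and the selection expands $O(L)$ more. Every node with key above $\kappa_L$ is among $u_1,\dots,u_L$. By (4.4), Step 3(b) therefore visits at most $C(L+Z)$ nodes.

By (4.5), all expansions up to the end of the stage cost at most $C(L+Z)$. This also bounds the number of stored atoms, and hence both $k$ and the cost of collecting them. Together with Lemma 4.4, we obtain:

$$\text{a stage that starts at time }L\text{ ends by time }C(L+Z).\tag{4.6}$$

All the bounds used here hold for every $L$ at once, so (4.6) applies to the random starting times.

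If $V_n$ is output in the first stage, then $T_n\le CZ$ by (4.6). Otherwise the preceding stage collected fewer than $n$ atoms. By (3.1), it started at a time $L\le80(n+Z_1)$. Two applications of (4.6) give

$$T_n\le C(n+Z)\qquad\text{for all }n\ge1.$$

Since $CZ$ is tame, Markov's inequality gives the stated tail bound. Integrating it gives the bound on $\mathbb E\,T_n$. □

**Remark 4.5.** The outputs can be buffered so as to appear at a constant rate. With $C$ as in Theorem 1.3, release $V_n$ at time $T_n'=\max\{T_n,T'_{n-1}+C\}$, where $T_0'=0$. Then

$$\sum_{n\ge1}\big(T'_n-T'_{n-1}-C\big)=\sup_n\,(T_n-Cn)^+.$$

So the total extra waiting time, over the entire infinite sequence, is tame.

## A Simulation of the planted component

We prove Lemma 3.1(i). For $c\ge1$, set $M_\theta(c)=0$ and return $\varnothing$. For $0<c<1$, put $f(v)=v^{-\alpha-1}(1-v)^{\beta-1}$ and $c'=c+(1-c)/(\beta+2)$. Define

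$$\bar f(v)=\begin{cases}v^{-\alpha-1}\max\{(1-c)^{\beta-1},(1-c')^{\beta-1}\},&c<v\le c',\\[2pt](c')^{-\alpha-1}(1-v)^{\beta-1},&c'<v<1.\end{cases}$$

Then $f\le\bar f$. Both parts of $\bar f$ can be integrated, and sampled by inversion, at cost $O(1)$.

We claim that $\int_c^1\bar f\le9\int_c^1f$. On $(c,c']$ we have $\bar f/f\le(1+1/(\beta+1))^{|\beta-1|}\le e$. If $\beta<1$, then $c'>1/3$, so $\bar f\le9f$ on $(c',1)$. If $\beta\ge1$, then $f$ is decreasing and $c'-c=(1-c')/(\beta+1)$, so

$$\int_{c'}^1\bar f=\frac{\beta+1}{\beta}(c'-c)f(c')\le2\int_c^{c'}f.$$

The claim follows in both cases.

We avoid evaluating $\Lambda_\theta$ by using a random weight. Let $X\sim\mathrm{Beta}(2-\alpha,\beta+1)$ and

$$Q=\big((\beta+1)X\big)^\alpha(1-X)^{\beta+1}.$$

Then $0\le Q\le\sup_{y>0}y^\alpha e^{-y}\le1$. A Beta integral gives

$$\mathbb EQ=\frac{(\beta+1)^\alpha}{(2\beta+2)(2\beta+3)B(2-\alpha,\beta+1)}=\frac{\Lambda_\theta}{\bar\Lambda},\qquad\bar\Lambda:=\frac{(1-\alpha)\beta(2\beta+2)(2\beta+3)}{(\beta+1)^\alpha(\theta+1)(\theta+2)}.$$

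Jensen's inequality for the $\mathrm{Beta}(1,\beta+1)$ law gives

$$B(2-\alpha,\beta+1)\le(\beta+1)^{-1}(\beta+2)^{\alpha-1}\le(\beta+1)^{\alpha-2}.$$

Thus $\mathbb EQ\ge(\beta+1)/(4\beta+6)\ge1/6$, and $\Lambda_\theta\le\bar\Lambda\le6\Lambda_\theta$. It follows that $M_\theta(c):=\bar\Lambda\int_c^1\bar f$ lies between $m_\theta(c)$ and $54\,m_\theta(c)$.

**Algorithm A.1** ($\mathrm{Plant}(\theta,c)$, for $M_\theta(c)\le1$).

---

1. With probability $1-M_\theta(c)$, return $\varnothing$.
2. Otherwise generate $v$ with density proportional to $\bar f$, and generate $Q$ independently.
3. Return $v$ with probability $Qf(v)/\bar f(v)$, and $\varnothing$ otherwise.

*Proof.* On $(c,1)$ the output has density $\bar\Lambda\bar f(v)\cdot\mathbb EQ\cdot f(v)/\bar f(v)=q_\theta(v)$. □

## B The level $c_\theta$

We prove Lemma 3.1(ii). Put $a=(1-\alpha)\beta$ and $c_\theta=1-e^{-\zeta/\beta}$, where

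$$\zeta=\begin{cases}(1+\alpha/a)^{-1/\alpha},&a\le e,\ \alpha>0,\\ e^{-1/a},&a\le e,\ \alpha=0,\\ \log a-(1+\alpha)\log\log a,&a>e.\end{cases}$$

With $\Phi$ as in Lemma 4.4, we first show that

$$1/4\le a\,\Phi(\zeta)\le16.\tag{B.1}$$

If $a\le e$, then $a\int_\zeta^1y^{-\alpha-1}dy=1$, so $e^{-1}\le a\Phi(\zeta)\le1+a/e\le2$.

If $a>e$, let $\ell=\log a>1$. Since $0<\log\ell\le\ell/e$, we have $\ell/4\le\zeta\le\ell$. Jensen's inequality and monotonicity give

$$e^{-\zeta}(\zeta+1)^{-\alpha-1}\le\Phi(\zeta)\le e^{-\zeta}\zeta^{-\alpha-1}.$$

As $ae^{-\zeta}=\ell^{1+\alpha}$, (B.1) follows.

The substitution $v=1-e^{-y/\beta}$ yields

$$m_\theta(c_\theta)=\frac{\Lambda_\theta}{\beta}\int_\zeta^\infty(1-e^{-y/\beta})^{-\alpha-1}e^{-y}dy.$$

We have $\beta/y\le(1-e^{-y/\beta})^{-1}\le1+\beta/y$, and $(1+t)^{1+\alpha}\le2(1+t^{1+\alpha})$ for $t\ge0$. Also $\Lambda_\theta\le1/B(1,\beta)=\beta$. Therefore

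$$\Lambda_\theta\beta^\alpha\,\Phi(\zeta)\le m_\theta(c_\theta)\le2\Lambda_\theta\beta^\alpha\,\Phi(\zeta)+2.\tag{B.2}$$

Wendel's inequality [17] states that $(x/(x+t))^{1-t}\le\Gamma(x+t)/(x^t\Gamma(x))\le1$ for $x>0$ and $0\le t\le1$. Take $x=\beta$ and $t=1-\alpha$. Since $\beta\ge\alpha$, the lower bound is at least $\alpha^\alpha\ge e^{-1/e}>2/3$. Together with $7/8\le\Gamma(2-\alpha)\le1$, this gives

$$\frac23\le\frac{\Lambda_\theta\beta^\alpha}{a}=\frac{\Gamma(\beta+1-\alpha)}{\Gamma(2-\alpha)\,\beta^{1-\alpha}\,\Gamma(\beta)}\le\frac87.$$

Combining this with (B.1) and (B.2), we obtain $1/6\le m_\theta(c_\theta)\le256/7+2<40$. □
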